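# On the Secrecy Computation-Capacity of the Gaussian Multiple-Access Wiretap Channel with a Multi-Antenna Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-antenna receiver wants the modulo-$q$ sum of $M$ independent uniform sources sent over a Gaussian multiple-access channel with known gains. An eavesdropper with $r$ antennas, who may collude with any $t$ terminals, must learn nothing about any one of the other sources. The terminals may randomize locally but share no keys. For $r+t\le M-2$ and almost every eavesdropper channel, however strong, we determine the secrecy computation-capacity exactly at all powers above a finite, channel-dependent threshold. It equals the minimum over terminals and coalitions of $\frac12\log(1+\mathrm{SNR})-\frac12\log(1+\mathrm{SINR})$, divided by $\log q$. Here SNR is the terminal's interference-free signal-to-noise ratio at the receiver, SINR is its signal-to-interference-plus-noise ratio at the eavesdropper, and we assume $q^2\ge1+\min\mathrm{SNR}$. The converse rests on a new extremal inequality: above an explicit power level, no independent interference protects a transmitter better than Gaussian noise of the same power.

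## I. Introduction

A receiver that needs only a function of distributed sources can often decode it much faster than the sources themselves [1]. Goldenbaum, Boche, and Poor [2] asked how much of this gain survives when each source must be hidden from an eavesdropper, and they called the optimal rate the *secrecy computation-capacity*. For the modulo-2 sum over a binary modulo-2 adder, they showed that nothing is lost if the sum is independent of each source. The terminals mask one another, and the receiver needs no better channel than the eavesdropper. They proposed more general channels as future work.

Their argument uses the fact that both observers see the same finite-field sum. A wireless channel adds real signals, and an eavesdropper sees different linear combinations of them, possibly on several antennas and with less noise than the receiver. In this paper, we solve the problem for generic channels of this kind at high but finite power.

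Consider $M$ independent uniform sources, encoders with private randomness, an eavesdropper with $r$ antennas, and coalitions $\mathcal T$ of $t$ terminals, where $r+t\le M-2$. The case $t=0$ is the secrecy criterion of [2]. For almost every eavesdropper channel and all sufficiently large powers, we show that the secrecy computation-capacity of the modulo-$q$ sum satisfies

$$
C_{\mathsf{sc}}\log q=\min_{m,\mathcal T}\ \frac12\log\frac{1+P_m}{1+\mathrm{SINR}_{m,\mathcal T}},\tag{1}
$$

provided that $q^2\ge1+\min_mP_m$. Here $P_m$ is the SNR of terminal $m$ at the receiver. Thus, in the formula, the interference costs the receiver nothing, while it harms the eavesdropper exactly as Gaussian noise would. We also give explicit conditions under which (1) holds for a given channel at a given power.

### A. Related Work

The closest line of work is secure compute-and-forward, which adds secrecy to the lattice scheme of [3]. There the receiver itself is the curious party. He and Yener [4] and Vatedka, Kashyap, and Thangaraj [5] obtain two-user rates within a constant of the compute-and-forward rate. Extensions cover more users [6], scaled lattices [7], and finite constellations [8].

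External eavesdroppers have been studied for analog over-the-air computation, using a friendly jammer [9] or artificial noise [10], [11], with mean-square-error guarantees. For sending messages over the Gaussian multiple-access wiretap channel, see the degrees-of-freedom results and lattice rates in [12], [13]. We know of no earlier exact capacity result for computation over a Gaussian channel with a generic external eavesdropper.

Our converse concerns a wiretap channel with a helping interferer. The Sato-type bound of Tang, Liu, Spasojević, and Poor [14] correlates the noises of the two observers, and yields the expression in (1) when the transmitter's link to the eavesdropper is the weaker one. Theorem 1 replaces this requirement by a lower bound on the powers.

The code builds on several known ideas:

- scaling the terminals' lattices differently, due to Zhu and Gastpar [15] and used for secrecy in [7];
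- discrete Gaussian coset coding [16], [5];
- the random binning method of [17].

Lemma 1 extends the total-variation smoothing of one Gaussian vector by a lattice [18], [19] to several correlated vectors reduced modulo the same lattice.

### B. Paper Organization

Section II defines the model. Section III proves the extremal inequality for one terminal. Section IV derives the capacity and compares it with separation-based computation. Section V lists what remains open, and the Appendix proves the lattice lemma.

### C. Notational Remarks

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|G\|$ is the spectral norm. For a zero-mean random vector $A\in\mathbb R^n$, let

$$
\mathrm{pw}(A)=\tfrac1n\mathbb E|A|^2,\qquad \Delta(A)=\tfrac12\log\big(2\pi e\,\mathrm{pw}(A)\big)-\tfrac1n h(A).
$$

The quantity $\Delta$ is nonnegative, scale invariant, and zero for white Gaussian vectors. For independent $A_i$ with sum $A$, the entropy power inequality [20] states that $\mathrm{pw}(A)e^{-2\Delta(A)}\ge\sum_i\mathrm{pw}(A_i)e^{-2\Delta(A_i)}$. By convexity of the exponential,

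$$
\Delta(A)\le\sum_i\frac{\mathrm{pw}(A_i)}{\mathrm{pw}(A)}\,\Delta(A_i).\tag{2}
$$

A *random lattice* of covolume $V$ is drawn from the unique $\mathrm{SL}_n(\mathbb R)$-invariant probability measure on such lattices. The Siegel–Rogers formula [21], [22] states that for $1\le d<n$ and measurable $\Phi\ge0$,

$$
\mathbb E\sum_{\substack{w_1,\dots,w_d\in\Lambda\\ \text{linearly independent}}}\Phi(w_1,\dots,w_d)=V^{-d}\int_{\mathbb R^{n\times d}}\Phi .\tag{3}
$$

A quantity is *negligible* if it is at most $e^{-cn}$ for some $c>0$ and all large $n$. Distances between distributions are in total variation.

## II. System Model and Problem Statement

The sources $S_1,\dots,S_M$ are independent, memoryless, and uniform on $\mathbb Z_q$, where $q\ge2$ is an integer. The desired function is $U=S_1+\dots+S_M \bmod q$. The Gaussian multiple-access wiretap channel (MAWC) is memoryless with outputs

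$$
Y=X_1+\dots+X_M+N_Y,\qquad Z=g_1X_1+\dots+g_MX_M+N_Z .
$$

The noises $N_Y\sim\mathcal N(0,1)$ and $N_Z\sim\mathcal N(0,I_r)$ are independent of the inputs. The matrix $G=(g_1,\dots,g_M)\in\mathbb R^{r\times M}$ is fixed and known to everyone. Terminal $m$ has power $P_m>0$.

*Remark 1.* Arbitrary nonzero gains to the legitimate receiver are included, since they can be absorbed into $P_m$ and $g_m$.

**Definition 1.** A $(k,n)$ *computation code* consists of the following:

- $M$ stochastic encoders with independent private randomness, where encoder $m$ maps $S_m^k$ to $X_m^n\in\mathbb R^n$ with $|X_m^n|^2\le nP_m$;
- a decoder that maps $Y^n$ to an estimate $\hat U^k$.

Fix $0\le t\le M-2$. Throughout, $(m,\mathcal T)$ ranges over all terminals $m$ and all sets $\mathcal T$ of $t$ other terminals. We write $\mathcal I=\mathcal I(m,\mathcal T)$ for the set of the remaining $M-t-1$ terminals. The error probability and the leakage are

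$$
P_e^{(n)}=\mathbb P[\hat U^k\ne U^k],\qquad L^{(n)}=\sum_{m,\mathcal T}I\big(S_m^k;Z^n,S_{\mathcal T}^k,X_{\mathcal T}^n\big).
$$

**Definition 2.** A rate $R$ is *achievable* if some sequence of $(\lfloor nR\rfloor,n)$ codes has $P_e^{(n)}\to0$ and $L^{(n)}\to0$. The *secrecy computation-capacity* $C_{\mathsf{sc}}$ is the supremum of achievable rates, in function values per channel use.

*Remark 2.* For $t=0$, these are the criteria of [2], although the encoders there are deterministic. For general $t$, the chain rule shows that any $t+1$ sources are jointly hidden from $Z^n$.

To state the results, let $X_m^*\sim\mathcal N(0,P_m)$ be independent inputs, and let $Z^*$ be the resulting output. Define

$$
\mathrm{SINR}_{m,\mathcal T}=P_m\,g_m^{\mathsf T}\Big(I_r+\sum_{l\in\mathcal I}P_lg_lg_l^{\mathsf T}\Big)^{-1}g_m,
$$

$$
v_{m,\mathcal T}=\operatorname{Var}(X_m^*\mid Z^*,X_{\mathcal T}^*)=\frac{P_m}{1+\mathrm{SINR}_{m,\mathcal T}},\qquad v_m=\min_{\mathcal T}v_{m,\mathcal T}.
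$$

We number the terminals so that $v_1\le v_2\le\dots\le v_M$. Terminal 1 is then the one whose signal the eavesdropper can estimate most accurately.

## III. The Single-Terminal Case

We begin with one transmitter. The receiver sees it without interference, and the eavesdropper sees it through an interference $J$. Since $J$ will contain the codewords of other terminals, we allow it to have any distribution, including a discrete one designed together with the transmitter's code.

**Theorem 1.** *Let $S$ take finitely many values. Let $X,J\in\mathbb R^n$ satisfy $\mathbb E|X|^2\le nP$ and $\mathbb E|J|^2\le nQ$, and let $N\sim\mathcal N(0,I_n)$. Suppose that $(S,X)$, $J$, and $N$ are independent and that $v:=PQ/(P+Q)\ge6$. Then*

$$
I(S;X+N)-I(S;X+J)\le\frac n2\log\frac{1+P}{1+P/Q}.\tag{4}
$$

*Proof.* We may subtract the means of $X$ and $J$. We may also assume that both power constraints are tight. To see this, concatenate $\ell$ independent copies of $(S,X,J)$. Append to each of $X$ and $J$ one independent zero-mean coordinate that makes its constraint tight in dimension $n\ell+1$. The left side of (4) is multiplied by $\ell$, so the general claim follows from the tight case as $\ell\to\infty$.

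Let $N_0,\dots,N_3$ be further independent $\mathcal N(0,I_n)$ vectors. Put $\rho=v/P\in(0,1)$, so that $(1-\rho)Q=v$, and put $\alpha=1-\rho/3$. The eavesdropper's linear estimate $(1-\rho)(X+J)$ of $X$ has error

$$
F=\rho X-(1-\rho)J,\qquad \mathrm{pw}(F)=v.
$$

We refine this estimate with a noisy observation of $F$:

$$
W=(1-\rho)(X+J)+\tfrac23\Big(F+\sqrt{v/2}\,N_0\Big)
=\alpha X+\tfrac{1-\rho}{3}J+\sqrt{2v/9}\,N_0 .\tag{5}
$$

Direct calculation gives $\mathrm{pw}(W)=\alpha P$ and $\mathrm{pw}(W-\alpha X)=\alpha v/3$. We bound $I(S;W)$ from both sides.

*Step 1: Upper bound.* Define

$$
\kappa=\tfrac12\log\big(2\pi e\cdot\tfrac{3v}2\big)-\tfrac1nh\big(F+\sqrt{v/2}\,N_0\,\big|\,X+J\big).
$$

By the first form of $W$ in (5),

$$
\begin{aligned}
I(S;W)&\le I(S;X+J)+h\big(F+\sqrt{v/2}\,N_0\,\big|\,X+J\big)-h\big(\sqrt{v/2}\,N_0\big)\\
&=I(S;X+J)+n\big(\tfrac12\log3-\kappa\big).
\end{aligned}\tag{6}
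$$

*Step 2: Lower bound.* Since $S-X-W$ is a Markov chain, $I(S;W)=I(X;W)-I(X;W|S)$. The second form of $W$ gives

$$
\tfrac1nI(X;W)=\tfrac1n\big(h(W)-h(W-\alpha X)\big)\ge\tfrac12\log\frac{3P}{v}-\Delta(W).
$$

Because $2v/9\ge\alpha^2$, the channel from $X$ to $W$ is a degraded version of the channel from $X$ to $X+N$. Hence $I(X;W|S)\le I(X;X+N|S)$. Together with (6), this yields

$$
\tfrac1nI(X;X+N|S)\ge\tfrac12\log\frac Pv+\kappa-\Delta(W)-\tfrac1nI(S;X+J).\tag{7}
$$

*Step 3: The correction terms.* We claim that

$$
\Delta(W)\le\Delta(X+N)+\kappa.\tag{8}
$$

Let $X'=X+\sqrt{P/2}\,N_1$, $J'=J+\sqrt{Q/2}\,N_2$, and $F'=\rho X'-(1-\rho)J'$. The Gaussian vector $F'-F$ has power $v/2$. It is independent of $(X'+J')-(X+J)$, because $\rho P=(1-\rho)Q$. Moreover, the map $(X',J')\mapsto(F',X'+J')$ has determinant one. Therefore,

$$
h\big(F+\sqrt{v/2}\,N_0\,\big|\,X+J\big)\le h(F'\mid X'+J')=h(X')+h(J')-h(X'+J').
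$$

The shares of $X'$ and $J'$ in the power of their sum are $1-\rho$ and $\rho$. Thus (2) gives

$$
\kappa\ge\Delta(X')+\Delta(J')-\Delta(X'+J')\ge(1-\rho)\Delta(J').\tag{9}
$$

Next, $W$ has the same distribution as $\alpha(X+N)+\frac{1-\rho}3J'+\tau N_3$, where

$$
\tau^2=\frac{2v}9-\alpha^2-\frac{(1-\rho)v}{18}>\frac v6-1\ge0 .
$$

Applying (2) to these three summands, we obtain

$$
\Delta(W)\le\Big(1-\frac v{3P}\Big)\Big(1+\frac1P\Big)\Delta(X+N)+\frac{\rho(1-\rho)}{6\alpha}\,\Delta(J').
$$

The first coefficient is at most $1$ and the second is at most $1-\rho$. With (9), this proves (8).

Finally,

$$
\tfrac1nI(S;X+N)=\tfrac12\log(1+P)-\Delta(X+N)-\tfrac1nI(X;X+N|S).
$$

Inserting (7) and (8) and using $P/v=1+P/Q$ proves (4). ∎

*Remark 3.* Equality in (4) is approached by white Gaussian $X$ and $J$, with $S$ a fine quantization of $X$. The theorem does not require $J$ to contain any Gaussian noise. For this reason it applies to an eavesdropper of arbitrary strength.

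## IV. The Multi-Terminal Case

### A. The Secrecy Computation-Capacity

To meet the bound of Theorem 1, the codewords of the other terminals must combine into a lattice point at the receiver and yet act like Gaussian noise at the eavesdropper. The following quantity tells us when they do the latter. For a positive definite $j\times j$ matrix $K$, let

$$
\lambda(K)=\inf\Big\{\det(BKB^{\mathsf T})^{1/d}:\ 1\le d\le j,\ B\in\mathbb Z^{d\times j},\ \operatorname{rank}B=d\Big\}.
$$

The function $\lambda$ is homogeneous of degree one and monotone in the positive semidefinite order. For $j=1$, we have $\lambda(K)=K$.

**Lemma 1.** *Fix $K$ and $0<a<\lambda(K)$. Let $\Xi\in\mathbb R^{n\times j}$ have independent $\mathcal N(0,K)$ rows, and let $\Lambda$ be a random lattice of covolume at most $(2\pi ea)^{n/2}$. Given $\Lambda$, let $\delta(\Lambda)$ be the distance between the joint law of the columns of $\Xi$ modulo $\Lambda$ and the uniform law on $(\mathbb R^n/\Lambda)^j$. Then $\mathbb E\,\delta(\Lambda)$ is negligible.*

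The proof is in the Appendix. Translating $\Xi$ does not change $\delta(\Lambda)$, so the lemma also applies to conditional Gaussian laws.

Set $\beta=1+1/P_1$. Let $\beta_1=\beta$ and $\beta_m=1$ for $m\ge2$, and define

$$
K_{m,\mathcal T}=\operatorname{Cov}\big((\beta_lX_l^*)_{l\in\mathcal I}\mid Z^*,X_m^*,X_{\mathcal T}^*\big)
=\operatorname{diag}(\beta_l)\big(\operatorname{diag}(1/P_l)+G_{\mathcal I}^{\mathsf T}G_{\mathcal I}\big)^{-1}\operatorname{diag}(\beta_l),\tag{10}
$$

where $G_{\mathcal I}$ consists of the columns $g_l$ with $l\in\mathcal I$.

**Theorem 2.** *Suppose that $v_1\ge6$, that $q^2\ge\beta v_1$, and that*

$$
\lambda(K_{m,\mathcal T})>\beta\quad\text{for all }(m,\mathcal T).\tag{11}
$$

*Then*

$$
\tfrac12\log\min\{\beta v_1,\ v_2/\beta\}\ \le\ C_{\mathsf{sc}}\log q\ \le\ \tfrac12\log(\beta v_1).\tag{12}
$$

*The bounds differ by at most $\log(1+1/P_1)$. If in addition $v_2\ge\beta^2v_1$, they coincide and (1) holds.*

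*Proof. (Achievability).* Let $b=\min_m\beta_m^2v_m=\min\{\beta^2v_1,v_2\}$, and fix $R>0$ with $q^{2R}<b/\beta$. The assumption on $q$ gives $R<1$, so $k=\lfloor nR\rfloor\le n$. Choose $\eta\in(0,1)$ and $a>\beta$ such that

$$
a<(1-\eta)\min_{m,\mathcal T}\lambda(K_{m,\mathcal T}),\qquad aq^{2R}<(1-\eta)b.\tag{13}
$$

*Code construction.* Draw a random lattice $\Lambda$ of covolume $(2\pi ea)^{n/2}$. Draw $\Lambda_0$ uniformly from its sublattices with $\Lambda/\Lambda_0\cong\mathbb Z_q^k$. There are finitely many, and there is at least one because $k\le n$. The law of $\Lambda_0$ is $\mathrm{SL}_n(\mathbb R)$-invariant. Hence $\Lambda_0$ is itself a random lattice, of covolume at most $(2\pi eaq^{2R})^{n/2}$.

Fix an isomorphism $\varphi:\mathbb Z_q^k\to\Lambda/\Lambda_0$ and a fundamental domain $\mathcal D$ of $\Lambda$. Every element of $\mathbb R^n/\Lambda_0$ is uniquely of the form $D+\varphi(s)$ with $D\in\mathcal D$ and $s\in\mathbb Z_q^k$. We compare two experiments.

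- In the *Gaussian experiment*, the inputs $X_m^n\sim\mathcal N(0,(1-\eta)P_mI_n)$ are independent of each other and of the lattices. The pair $(D_m,S_m^k)$ is defined by
$$
\beta_mX_m^n \bmod\Lambda_0=D_m+\varphi(S_m^k).\tag{14}
$$
- In the *coding experiment*, all $D_m$ and $S_m^k$ are independent and uniform. Terminal $m$ draws $X_m^n$ from its conditional law given $(D_m,S_m^k)$ in the Gaussian experiment. This is a discrete Gaussian law on a scaled coset of $\Lambda_0$.

Since $\beta_m^2P_m\ge b$, Lemma 1 and (13) show that the left side of (14) is nearly uniform. The two experiments are therefore at negligible distance, on average over the lattices. It suffices to analyze the Gaussian one.

*Reliability.* The point $\sum_m\beta_mX_m^n$ lies in $\sum_mD_m+\Lambda$, and

$$
Y^n-\sum_m\beta_mX_m^n=N_Y^n-X_1^n/P_1 .
$$

The right side is white Gaussian with power $1+(1-\eta)/P_1<\beta$. The decoder looks for a unique point of $\sum_mD_m+\Lambda$ within distance $\sqrt{n\beta}$ of $Y^n$. The correct point lies outside this ball with negligible probability. The ball has volume at most $(2\pi e\beta)^{n/2}$, so by (3) the expected number of other coset points in it is at most $(\beta/a)^{n/2}$. From the correct point, the decoder subtracts $\sum_mD_m$ and reduces modulo $\Lambda_0$. By (14), the result is $\varphi(U^k)$.

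*Secrecy.* Fix $(m,\mathcal T)$, and let $O=(Z^n,S_{\mathcal T}^k,X_{\mathcal T}^n)$ and $D=(D_1,\dots,D_M)$. For given lattices, $S_{\mathcal T}^k$ and $D_{\mathcal T}$ are functions of $X_{\mathcal T}^n$. The conditional covariances at powers $(1-\eta)P_l$ are at least $1-\eta$ times those at powers $P_l$. We can thus apply Lemma 1 twice, using (13).

1. Given $O$, the vector $\beta_mX_m^n$ is Gaussian with independent coordinates of a common variance at least $(1-\eta)b$. By the lemma for $\Lambda_0$, the pair $(D_m,S_m^k)$ is nearly uniform and independent of $O$.
2. Given $(O,X_m^n)$, the matrix with columns $\beta_lX_l^n$, $l\in\mathcal I$, has independent Gaussian rows with a common covariance at least $(1-\eta)K_{m,\mathcal T}$. By the lemma for $\Lambda$, the tuple $D_{\mathcal I}$ is nearly uniform and independent of $(O,X_m^n)$.

By the triangle inequality, the law of $(S_m^k,O,D)$ is at negligible average distance from one in which $S_m^k$ is uniform and independent of $(O,D)$. The same then holds in the coding experiment. In that experiment, the distance between $P_{S_m^kO|D}$ and $P_{S_m^k}\times P_{O|D}$ is therefore negligible on average over $D$ and the lattices.

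*Fixing the code.* The probability that some $|X_m^n|^2$ exceeds $nP_m$ is also negligible. There are finitely many pairs $(m,\mathcal T)$. Hence we can fix $\Lambda$, $\Lambda_0$, and $D$ so that this probability, the error probability, and all the secrecy distances are negligible together. With $D$ fixed, the sources remain independent and uniform, and the encoders use only private randomness. A terminal whose codeword violates the power constraint sends zero instead, which changes the joint law negligibly.

If a uniform $S_m^k$ and an observation $O$ are at distance $\delta$ from the product of their marginals, then $I(S_m^k;O)\le\delta k\log q+H(\delta)$, where $H$ is the binary entropy function. This follows from the continuity bound for entropy and the concavity of $H$. Hence $L^{(n)}\to0$, and $R$ is achievable.

*(Converse).* Choose $\mathcal T$ with $v_{1,\mathcal T}=v_1$. Give the receiver the sources and codewords of terminals $2,\dots,M$, which are independent of $(S_1^k,X_1^n,N_Y^n)$. It can then convert $\hat U^k$ into an estimate of $S_1^k$. By Fano's inequality,

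$$
(1-P_e^{(n)})\,k\log q\le I(S_1^k;X_1^n+N_Y^n)+\log2.\tag{15}
$$

If $g_1=0$, then $\beta v_1=1+P_1$, and the upper bound follows at once. Otherwise, let $w=(I_r+\sum_{l\in\mathcal I}P_lg_lg_l^{\mathsf T})^{-1}g_1$. At each channel use, the eavesdropper can form

$$
\frac{w^{\mathsf T}\big(Z-\sum_{l\in\mathcal T}g_lX_l\big)}{w^{\mathsf T}g_1}=X_1+J .
$$

The sequence $J^n$ is independent of $(S_1^k,X_1^n)$. The terminals are independent, so their variances add. After its mean is removed, $J^n$ therefore has power at most

$$
Q=\frac1{w^{\mathsf T}g_1}=\frac{P_1}{\mathrm{SINR}_{1,\mathcal T}}.
$$

Since $P_1Q/(P_1+Q)=v_1\ge6$, Theorem 1 gives

$$
I(S_1^k;X_1^n+N_Y^n)\le\tfrac n2\log(\beta v_1)+L^{(n)}.
$$

Together with (15), this proves the upper bound in (12).

The bound on the gap follows from $v_2\ge v_1$. The right side of (1) equals $\min_m\frac12\log\big((1+1/P_m)v_m\big)$. If $v_2\ge\beta^2v_1$, this minimum is attained at $m=1$, which proves the last claim. ∎

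*Remark 4.* Condition (11) is automatic for a weak eavesdropper with any number of antennas. If $v_1\ge6$ and $\|G\|^2\le2/3$, then all $P_l\ge6$, and (10) gives $K_{m,\mathcal T}\succeq\frac65I$. Hence $\lambda(K_{m,\mathcal T})\ge\frac65>\frac76\ge\beta$.

### B. Generic Channels

We now show that the channel conditions of Theorem 2 hold at high power for almost every eavesdropper with $r+t\le M-2$, whatever its strength.

**Theorem 3.** *Let $r+t\le M-2$, and let $P_m=p_mP$ with fixed $p_1,\dots,p_M>0$. For Lebesgue-almost every $G\in\mathbb R^{r\times M}$, there is a finite $P_0$ such that, for all $P\ge P_0$ and all $q$ with $q^2\ge1+\min_mP_m$,*

$$
C_{\mathsf{sc}}=\frac1{2\log q}\ \min_{m,\mathcal T}\ \log\frac{1+P_m}{1+\mathrm{SINR}_{m,\mathcal T}} .
$$

*Proof.* Each set $\mathcal I$ has at least $r+1$ elements. We exclude three null sets of matrices $G$.

First, we require any $r$ columns of $G$ to be linearly independent. Then, as $P\to\infty$,

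$$
\frac{v_{m,\mathcal T}}P\to\nu_{m,\mathcal T}:=\frac{p_m}{1+p_m\,g_m^{\mathsf T}\big(\sum_{l\in\mathcal I}p_lg_lg_l^{\mathsf T}\big)^{-1}g_m}>0 .
$$

Second, we require $\nu_{m,\mathcal T}\ne\nu_{m',\mathcal T'}$ whenever $m\ne m'$. Both sides are rational functions of $G$, so it suffices to show that they are not identical. Take $g_m=0$ and the other columns generic. Both functions are defined there. The first equals $p_m$, whereas the second varies when $g_{m'}$ is scaled.

Third, we require that no row space of a matrix $G_{\mathcal I}$ contain a nonzero integer vector. Since $|\mathcal I|>r$, each of the countably many integer vectors excludes only a null set.

Fix a $G$ that meets all three requirements, and let $P\to\infty$. Then $v_1\to\infty$ and $\beta\to1$, while $v_2/v_1$ tends to a limit greater than one. Thus $v_1\ge6$ and $v_2\ge\beta^2v_1$ for large $P$. In that case $\beta v_1=\min_m(1+1/P_m)v_m\le q^2$ as well.

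It remains to verify (11). Write $K=K_{m,\mathcal T}$, and assume that $P_{\min}=\min_lP_l\ge1$. For an integer vector $z\ne0$, put $\tilde z=(\beta_lz_l)_{l\in\mathcal I}$. By (10),

$$
z^{\mathsf T}Kz\ge\max\Big\{\frac{|z|^2}{1+\|G\|^2},\ P_{\min}\operatorname{dist}\big(\tilde z,\operatorname{rowspace}G_{\mathcal I}\big)^2\Big\}.
$$

The first term exceeds $2M$ for all $z$ outside a finite set that does not depend on $P$. For each $z$ in that set, $\tilde z\to z$, so the second term tends to infinity. Hence, for large $P$, every integer $z\ne0$ satisfies $z^{\mathsf T}Kz>2M$.

By Minkowski's theorem, the lattice generated by the rows of a rank-$d$ matrix $B\in\mathbb Z^{d\times|\mathcal I|}$ contains some $z\ne0$ with $z^{\mathsf T}Kz\le d\det(BKB^{\mathsf T})^{1/d}$. Since $d\le M-1$, we obtain $\lambda(K)\ge2M/(M-1)>\beta$. Theorem 2 now applies. ∎

*Remark 5.* The three requirements and the limits $\nu_{m,\mathcal T}$ are unchanged when $G$ is multiplied by a nonzero constant. Amplifying the eavesdropper's channel may raise $P_0$, but it does not change the limiting secrecy term in (1). This is the Gaussian counterpart of the finding in [2] that the eavesdropper's noise level is irrelevant.

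*Remark 6.* Some restriction on $r+t$ is needed for the capacity to grow with $P$. If $r+t\ge M$, a generic eavesdropper can null all interference, so $Q$ in the converse stays bounded. For $P_1\ge12$, Theorem 1 with $Q$ replaced by $\max\{Q,12\}$ gives $C_{\mathsf{sc}}\log q\le\frac12\log\max\{Q,12\}$.

### C. Comparison with Separation-Based Computation

Suppose that the receiver first decodes all sources and then adds them. Even without secrecy, the sum capacity of the channel limits the rate to

$$
R\log q\le\frac1{2M}\log\Big(1+\sum_mP_m\Big).\tag{16}
$$

In the setting of Theorem 3, the SINRs are bounded in $P$, so $C_{\mathsf{sc}}\log q=\frac12\log P+O(1)$. The factor-$M$ gain of computation coding therefore survives the secrecy constraint.

*Example.* Let $M=3$, $r=1$, $t=0$, $P_m=1000$, and $G=(1.7,\,1.3,\,1.1)$. Every link to the eavesdropper is stronger than the corresponding link to the receiver.

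To check (11), let $g$ be any pair of these gains and let $z\in\mathbb Z^2\setminus\{0\}$. With $\tilde z$ as above, (10) gives

$$
z^{\mathsf T}Kz=\frac{|\tilde z|^2+1000\det(\tilde z,g)^2}{|g|^2+0.001},\qquad |g|^2\le4.58 .
$$

If $|z|^2\ge10$, this exceeds $2$. Otherwise $|\det(z,g)|\ge0.1$, so $|\det(\tilde z,g)|\ge0.096$, and it again exceeds $2$. Since also $\det K>200$, condition (11) holds.

Here $v_1\approx501$, $v_2\approx708$, and $\beta=1.001$. By Theorem 2, for every $q\ge23$,

$$
C_{\mathsf{sc}}\log_2q=\tfrac12\log_2\frac{1001}{1+2890/2901}\approx4.48\ \text{bits per channel use}.
$$

Separation achieves at most $1.93$ bits by (16). No scheme exceeds $\frac12\log_21001\approx4.98$ bits, even without an eavesdropper.

## V. Conclusion

For independent uniform sources and locally randomized encoders, we have determined the secrecy computation-capacity of the modulo-$q$ sum over almost every Gaussian MAWC with $r+t\le M-2$. The result holds above a finite power threshold and for $q^2\ge1+\min_mP_m$. As in the binary model of [2], the terminals protect one another without keys and without a channel advantage. The capacity is set by a single terminal, whose rate is reduced by exactly what the eavesdropper would learn about it under Gaussian signaling.

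Several cases are not settled here:

- When $v_2<\beta^2v_1$, Theorem 2 leaves a gap of at most $\log(1+1/P_1)$.
- Condition (11) can fail for a strong eavesdropper if its gains are rationally related or if $r+t\ge M-1$.
- The capacity formula does not cover low powers, correlated sources, or moduli that are small relative to the SNR, including $q=2$.

## Appendix: Proof of Lemma 1

Let $V$ be the covolume of $\Lambda$, let $f$ be the density of $\Xi$, and assume $n>j$. Choose $\epsilon\in(0,1)$ with $\theta:=ae^{\epsilon}/\lambda(K)<1$. Define

$$
\mathcal A=\big\{x\in\mathbb R^{n\times j}:x^{\mathsf T}x\succeq n(1-\epsilon)K\big\},\qquad f_0=f\,\mathbf 1_{\mathcal A},\qquad \mu=\int f_0 .
$$

Chernoff bounds for the entries of $\Xi^{\mathsf T}\Xi$ show that $1-\mu$ is negligible.

For $B\in\mathbb Z^{s\times j}$ of rank $s$, let $f_B$ be the Gaussian density of $\Xi B^{\mathsf T}$. If $x\in\mathcal A$, then $\operatorname{tr}\big((BKB^{\mathsf T})^{-1}Bx^{\mathsf T}xB^{\mathsf T}\big)\ge ns(1-\epsilon)$. Hence

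$$
V^sf_B(xB^{\mathsf T})\le\theta_B^{\,n/2},\qquad\text{where }\ \theta_B:=\frac{(ae^\epsilon)^s}{\det(BKB^{\mathsf T})}\le\theta .\tag{17}
$$

Regard $\Lambda^j$ as the set of $n\times j$ matrices with columns in $\Lambda$. Relative to the uniform law on $(\mathbb R^n/\Lambda)^j$, the reduction of $f_0$ has density $u(x)=V^j\sum_{y\in\Lambda^j}f_0(x+y)$. This function has mean $\mu$ and second moment

$$
\|u\|_2^2=V^j\sum_{y\in\Lambda^j}\int f_0(x)f_0(x+y)\,dx .\tag{18}
$$

We group the terms of (18) by the row space $E$ of $y$, which is a rational subspace of $\mathbb R^j$. Let $d=\dim E$, and let the rows of $A\in\mathbb Z^{d\times j}$ be a basis of $E\cap\mathbb Z^j$. The matrices $y$ with row space $E$ are exactly the products $wA$ in which $w$ has $d$ linearly independent columns in $\Lambda$, and $w$ is unique. By (3), the expected contribution of $E$ is

$$
V^{j-d}\int f_0(x)\int_{\mathbb R^{n\times d}}f_0(x+wA)\,dw\,dx.\tag{19}
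$$

For $d=0$, the inner integral is read as $f_0(x)$. For $d=j$, the expression (19) equals $\mu^2$.

For $d<j$, complete $A$ to a unimodular matrix by adding $j-d$ rows. Let $B^{\mathsf T}$ consist of the last $j-d$ columns of its inverse. The rows of $B$ then form a basis of $E^\perp\cap\mathbb Z^j$. The corresponding change of variables has Jacobian one, so

$$
\int f(x+wA)\,dw=f_B(xB^{\mathsf T}).
$$

By (17), the contribution (19) is at most $\theta_B^{n/2}$. Choosing one $B$ for each proper rational subspace $E$, we get

$$
\mathbb E\|u-\mu\|_2^2\le\sum_B\theta_B^{\,n/2}.\tag{20}
$$

The maximal minors of $B$ form a nonzero integer vector $\omega(B)$ with at most $2^j$ entries. For a given rank, this vector determines the row space of $B$. By the Cauchy–Binet formula, $\det(BKB^{\mathsf T})\ge c\,|\omega(B)|^2$ for some $c>0$ that depends only on $K$. Hence $\sum_B\theta_B^{n_0/2}$ is finite for $n_0=2^j+1$. For $n\ge n_0$, the right side of (20) is at most $\theta^{(n-n_0)/2}$ times this constant, and so it is negligible.

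Finally, $\delta(\Lambda)\le(1-\mu)+\frac12\|u-\mu\|_2$. Taking expectations and applying Jensen's inequality completes the proof. ∎
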